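\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[british]{babel}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

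\title{Lifted Regress-Later Monte Carlo and the choice of training measure for control-affine diffusions with quadratic control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression Monte Carlo for diffusions whose drift is affine in an unconstrained control with quadratic cost, assuming that the Hamilton--Jacobi--Bellman equation has a classical solution with bounded derivatives. No convexity in the state and no transition density is required. Treating products of regression coefficients as further unknowns, we replace the backward recursion by one semidefinite programme. Suppose that some combination of $K$ basis functions solves the equation up to a uniform residual $\epsilon_K$, accumulated over the horizon. Then $O(K^2\log K)$ points from a suitable training measure, which does not depend on the rewards, give the value to within $15(K+1)\epsilon_K$ with high probability. No method using $M\le e^{cK}$ evaluations of the rewards, however adaptive, can guarantee a factor of smaller order than $K/\log M$. For periodic problems with constant control and diffusion matrices, trigonometric polynomial drift and algebraically decaying Fourier--Chebyshev tails of the value function, the factor $K$ disappears and the total cost is polynomial in the dimension, the horizon, the norm of the value function and the inverse accuracy. Finally, if the control acts along the noise and $K\epsilon_K$ is below a threshold set by the noise level, retraining on exactly simulated paths converges geometrically from any initial policy, down to an error determined by the sample size and by approximation along the optimal process.
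\end{abstract}

\section{Introduction}

This paper presents two regression Monte Carlo schemes for a class of non-convex control problems, and determines for this class how much a good choice of training points can achieve.

Consider a process on a closed domain $\cD\subseteq\R^d$ with dynamics
\begin{equation}\label{eq:dyn}
dX_t=\big(b(t,X_t)+B(t,X_t)u_t\big)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a Brownian motion and the control $u$ is any bounded progressively measurable process in $\R^q$. The objective is to maximise
\[
J(u)=\E\Big[\int_0^T\Big(f(t,X_t)-\tfrac12|u_t|^2\Big)dt+g(X_T)\Big].
\]
Put $\cL v=\partial_tv+b\cdot\nabla v+\frac12\tr(\sigma\sigma^\top\nabla^2v)$ and $\cB v=B^\top\nabla v$. The dynamic programming equation for the value function is
\begin{equation}\label{eq:hjb}
f+\cL V+\tfrac12|\cB V|^2=0,\qquad V(T,\cdot)=g,
\end{equation}
and the optimal feedback is $u^*=\cB V$. We ask whether a basis that approximates $V$ well is enough to compute $V$ and a good control, without a price that is exponential in the horizon or the dimension.

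Regression Monte Carlo, in the forms given by \citet{TVR} and \citet{LS}, projects on the basis one date at a time. \citet{BP} carried both forms over to controlled processes in discrete time. They draw training points from a measure chosen by the user and apply the transition operator analytically to the basis functions, which is the Regress Later technique. Their error bounds grow like $\bar R^N$ for value iteration and $(3\bar R)^N$ for performance iteration, where $N$ is the number of dates and $\bar R^2$ bounds the transition densities with respect to the training measure. They report that refitting this measure to the currently controlled process settles in a few rounds, and they leave its optimal choice open. In both of their examples the control enters the drift linearly and has a quadratic cost. This is the structure that we exploit.

Some structure is needed. In general, even an exactly representable optimal action-value function does not prevent an exponential number of queries \citep{WAS}. With a fixed number of actions, polynomially many queries suffice, because the Bellman equation implies a linear equation for a tensor power of the coefficients \citep{TensorPlan}. Polynomial time is nevertheless impossible unless $\mathrm{NP}=\mathrm{RP}$ \citep{Kane}. Positive results have relied on bounded densities \citep{MFR}, on sampling from a law close to that of the optimal process \citep{dFVR}, or on a few states whose features generate all others by convex combination \citep{SS}.

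For equation \eqref{eq:hjb} there are more specific methods. When $B$ is proportional to $\sigma$ one can use adaptive importance sampling \citep{KR}, but the sample size for importance sampling is typically exponential in the relative entropy between the target and the sampling law \citep{CD}. \citet{NR} minimise a variance of path functionals, which is not convex in the regression coefficients. Multilevel Picard schemes have a cost polynomial in the dimension \citep{HJK}, with bounds that are not polynomial in the horizon and the Lipschitz constants.

The closest work uses convex optimisation over supersolutions. Sum-of-squares relaxations were developed by \citet{LHPT} and, for stochastic problems, by \citet{HB}. The rates of \citet{KHJ} and \citet{STL} are expressed in the degree of the relaxation and do not give a cost polynomial in both dimension and accuracy. \citet{BCRB} showed that the Hamiltonian of a smooth control-affine problem is a sum of squares, and proposed to impose such a representation as an equality at sampled points. We build on that idea; see also \citet{BKB} for a recent approach through occupation measures. The linearisation of quadratic equations that we use goes back to \citet{Shor} and is familiar from phase retrieval \citep{CSV}. We know of no earlier error bound for such a scheme that holds for an arbitrary basis with a constant free of the dimension and the horizon.

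We obtain three results, all under the assumption that \eqref{eq:hjb} has a classical solution with bounded derivatives. Let $\epsilon_K$ be the smallest uniform residual in \eqref{eq:hjb}, accumulated over the horizon, that $K$ basis functions can achieve with coefficients in a given ball.
\begin{enumerate}
\item There is a training measure, independent of $f$ and $g$, for which one semidefinite programme finds the value to within $15(K+1)\epsilon_K$ with high probability (Theorem \ref{th:value} and Corollary \ref{c:design}). Up to a factor of order $\log M$, no adaptive method with $M\le e^{cK}$ evaluations of the rewards has a better worst-case guarantee (Theorem \ref{th:lower}). Near-optimal controls follow under either of two further conditions (Theorem \ref{th:forward}).
\item Consider periodic problems with constant $B$ and $\sigma$ and a trigonometric polynomial drift. If the weighted Fourier--Chebyshev coefficients of $V$ have algebraically decaying tails in a known order, the total cost is polynomial in the dimension, the horizon, the norm of $V$ and the inverse accuracy (Theorem \ref{th:fourier}). No smallness condition is imposed.
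\item Suppose that the control acts along the noise, that $K\epsilon_K$ is below a threshold set by the noise level, and that paths are simulated exactly. Then a version of the retraining heuristic converges geometrically from any initial policy (Theorem \ref{th:performance}). Its limiting error contains no factor $K$ in the approximation term, which is measured only along the optimal process.
\end{enumerate}
Our setting does not contain that of \citet{BP}. Time is continuous, the control is unconstrained, and $\epsilon_K$ involves derivatives in the uniform norm, whereas their approximation error is an $L^2$ distance between values.

Section \ref{s:assumptions} fixes the framework and proves the basic identities. The schemes and the theorems are stated in Section \ref{s:main}, and the theorems are proved in Section \ref{s:proofs}. Section \ref{s:example} gives an example in which value iteration is exponentially unstable, and Section \ref{s:conclusions} concludes.

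\section{Assumptions and preliminary results}\label{s:assumptions}

\subsection{Assumptions}

Let $\cZ=[0,T]\times\cD$ and let $\|\cdot\|_\infty$ be the supremum norm on $\cZ$. We write $C^{1,2}_b$ for the functions $v$ on $[0,T]\times\R^d$ such that $v$, $\partial_tv$, $\nabla v$ and $\nabla^2v$ are bounded and continuous.

\begin{assumption}\label{a:reg}
The functions $b,B,\sigma,f,g$ are bounded and continuous, and $b,B,\sigma$ are Lipschitz in $x$ uniformly in $t$. From any starting point in $\cZ$ and under any control, the process stays in $\cD$. Equation \eqref{eq:hjb} holds on $\cZ$ for some $V\in C^{1,2}_b$.
\end{assumption}

This assumption is qualitative: none of its bounds enters the constants below. It allows $\cD=\R^d$ and $\sigma=0$. The next assumption is used only for some of the statements about controls.

\begin{assumption}\label{a:noise}
There are known constants $\gamma,U>0$ such that, on $\cZ$, $|u^*|\le U$ and $B=\sigma C$ for a measurable matrix function $C$ of operator norm at most $\sqrt\gamma$.
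\end{assumption}

The noise may also act in uncontrolled directions, so \eqref{eq:hjb} need not become linear under an exponential transformation.

\subsection{Lifted residual}

For $v\in C^{1,2}_b$ define the \emph{residual} $R[v]$ on $\cZ$ by
\[
R[v]=T\big(f+\cL v+\tfrac12|\cB v|^2\big)\quad\text{for }t<T,\qquad R[v]=g-v\quad\text{for }t=T.
\]
Fix \emph{basis functions} $\phi_1,\dots,\phi_K\in C^{1,2}_b$, linearly independent on $\cZ$, and a radius $\rho>0$. Put $v_\alpha=\sum_k\alpha_k\phi_k$ and
\[
\epsilon_K=\min_{|\alpha|\le\rho}\|R[v_\alpha]\|_\infty .
\]

\begin{remark}
Only $V$ has to be approximated. With $w=v_\alpha-V$, equation \eqref{eq:hjb} gives
\begin{equation}\label{eq:resw}
R[v_\alpha]=T\big(\cL w+u^*\cdot\cB w+\tfrac12|\cB w|^2\big)\quad\text{for }t<T,\qquad R[v_\alpha]=-w\quad\text{for }t=T.
\end{equation}
The span of the basis need not be closed under any operator.
\end{remark}

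The residual is quadratic in $\alpha$. We make it affine by introducing a symmetric matrix $S$ in place of $\alpha\alpha^\top$. Let
\[
\Theta=\big\{\theta=(\alpha,S):\ S\succeq\alpha\alpha^\top,\ \tr S\le\rho^2\big\}.
\]
This set is compact and convex, since its first constraint says that $\left(\begin{smallmatrix}1&\alpha^\top\\ \alpha&S\end{smallmatrix}\right)$ is positive semidefinite. The \emph{lifted residual} is
\[
R_\theta=T\Big(f+\sum_k\alpha_k\,\cL\phi_k+\frac12\sum_{k,l}S_{kl}\,\cB\phi_k\cdot\cB\phi_l\Big)\quad\text{for }t<T,\qquad R_\theta=g-v_\alpha\quad\text{for }t=T.
\]
As in Regress Later, the dynamics act analytically on the basis functions. We write $\bar\alpha=(\alpha,\alpha\alpha^\top)$, so that $R_{\bar\alpha}=R[v_\alpha]$.

Let $\cF$ be the linear span of the functions $R_\theta-R_0$. It does not depend on $f$ or $g$, and
\[
\dim\cF+1\le D:=\tfrac12(K+1)(K+2).
\]
A \emph{training measure} is a probability measure $\mu$ on $\cZ$. An \emph{extrapolation constant} for $\mu$ is a number $\Lambda\ge1$ such that
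\begin{equation}\label{eq:Lambda}
\|h\|_\infty\le\Lambda\|h\|_{L^2_\mu}\qquad\text{for all }h\in\cF .
\end{equation}
This takes the place of a density bound. It can hold even if the controlled process never visits the support of $\mu$.

The training points will enter the analysis only through the following object.

\begin{definition}\label{d:cert}
A continuous convex function $\cN:\Theta\to[0,\infty)$ is an \emph{$\eta$-certificate} if
\begin{itemize}
\item[(i)] $\|R_\theta\|_\infty\le\cN(\theta)+\eta$ for every $\theta\in\Theta$;
\item[(ii)] $\cN(\bar\alpha)\le\eta$ for some $\alpha$ with $|\alpha|\le\rho$.
\end{itemize}
\end{definition}

\subsection{Preliminary results}

For a bounded function $h$ on $\cZ$ and for $\theta=(\alpha,S)\in\Theta$, define the path functionals
\[
I(h)=\frac1T\int_0^Th(t,X_t)\,dt+h(T,X_T),\qquad Y_\theta=v_\alpha(0,x_0)+I(R_\theta).
\]
Then $|I(h)|\le2\|h\|_\infty$, and $Y_\theta$ is affine in $\theta$. We write $P^u$ and $\E^u$ for the law of the path and the expectation under a control $u$, and $P^*$ and $\E^*$ for those under $u^*$. The feedbacks that we construct are bounded and Lipschitz in $x$, so \eqref{eq:dyn} has a unique strong solution for each of them. We omit the argument $(t,X_t)$ under time integrals.

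\begin{lemma}[Verification]\label{l:verif}
For every $v\in C^{1,2}_b$ and every control $u$,
\[
J(u)=v(0,x_0)+\E^u I(R[v])-\tfrac12\E^u\int_0^T|u_t-\cB v|^2dt .
\]
Consequently $V_0:=V(0,x_0)=\max_uJ(u)$ and $|v(0,x_0)-V_0|\le2\|R[v]\|_\infty$.
\end{lemma}

\begin{proof}
It\^o's formula gives $\E^uv(T,X_T)=v(0,x_0)+\E^u\int_0^T(\cL v+u_t\cdot\cB v)\,dt$. Insert this in $J(u)$ and complete the square. The choice $v=V$ identifies the value. For general $v$, the choices $u=u^*$ and $u=\cB v$ give the two sides of the last inequality.
\end{proof}

\begin{lemma}[Lifted identity]\label{l:lift}
For $\theta=(\alpha,S)\in\Theta$ put $w=v_\alpha-V$ and
\[
\Delta_\theta=\tfrac12|\cB w|^2+\tfrac12\sum_{k,l}(S-\alpha\alpha^\top)_{kl}\,\cB\phi_k\cdot\cB\phi_l,\qquad e(\theta)=\E^*\int_0^T\Delta_\theta\,dt .
\]
Along the optimal process,
\begin{equation}\label{eq:path}
Y_\theta=V_0-\int_0^T\nabla w^\top\sigma\,dW_t+\int_0^T\Delta_\theta\,dt .
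\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\E^*Y_\theta=V_0+e(\theta),\qquad e(\theta)\ge\tfrac12\E^*\int_0^T|\cB v_\alpha-u^*|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:resw}, $R_\theta=T(\cL w+u^*\cdot\cB w+\Delta_\theta)$ for $t<T$ and $R_\theta=-w$ for $t=T$. It\^o's formula for $w$ along the optimal process gives \eqref{eq:path}. The stochastic integral has mean zero. The sum in $\Delta_\theta$ is the trace of a product of two positive semidefinite matrices, so it is non-negative.
\end{proof}

For probability measures $P,Q$ with densities $p,q$, let $H(P,Q)^2=\int(\sqrt p-\sqrt q)^2$. Recall that $H(P,Q)^2\le\min\{2,\mathrm{KL}(P\|Q)\}$. We write $\sd$ for the standard deviation.

\begin{lemma}[Change of measure]\label{l:hell}
Let $H=H(P,Q)$. Every bounded $F$ satisfies $\|F\|_{L^2_Q}\le\|F\|_{L^2_P}+H\sup|F|$. If $G$ takes values in an interval of length $\kappa$, then
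\[
\sd_QG\le\sd_PG+\kappa H,\qquad|\E_QG-\E_PG|\le2H\sd_PG+\kappa H^2 .
\]
\end{lemma}

\begin{proof}
The first claim is the triangle inequality for $F\sqrt q=F\sqrt p+F(\sqrt q-\sqrt p)$. With $F=G-\E_PG$ it gives the second. For the third, integrate the same $F$ against $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and use the Cauchy--Schwarz inequality.
\end{proof}

Under Assumption \ref{a:noise}, let $u_\theta$ be the Euclidean projection of $\cB v_\alpha$ on the ball of radius $U$ about the origin. Then $|u_\theta-u^*|\le|\cB v_\alpha-u^*|$.

\begin{lemma}[Distance to the optimal law]\label{l:girs}
Under Assumptions \ref{a:reg} and \ref{a:noise}, $H(P^*,P^{u_\theta})^2\le\gamma\,e(\theta)$.
\end{lemma}

\begin{proof}
On the space carrying the optimal process, change the measure by the stochastic exponential of $\int C(u_\theta-u^*)\cdot dW$. The integrand is bounded. By Girsanov's theorem and uniqueness in law, the path has law $P^{u_\theta}$ under the new measure. Hence $\mathrm{KL}(P^*\|P^{u_\theta})\le\frac12\E^*\int_0^T|C(u_\theta-u^*)|^2dt\le\gamma e(\theta)$, by \eqref{eq:mean}.
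\end{proof}

We use the following case of the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp}. If $A_1,\dots,A_M$ are i.i.d.\ positive semidefinite $n\times n$ matrices with identity mean and norm at most $L$, then
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\lambda_{\min}\Big(\frac1M\sum_mA_m\Big)\le\frac12\Big)\le n\,(2/e)^{M/(2L)}\le n\,e^{-M/(7L)} .
\end{equation}
Below, $\hat\E$ and $\widehat{\Var}$ are the mean and the variance under the empirical measure of a sample.

\begin{lemma}[Sampling error]\label{l:sample}
Let $\mathcal G$ be a family of functions, each taking values in an interval of length $\kappa$, whose span has dimension at most $D$ modulo constants. For an i.i.d.\ sample of size $M\ge3$ from $Q$, there are random variables $\zeta,\xi\ge0$ with $\E\zeta^2\le D/M$ and $\E\xi\le29D\log M/M$ such that, almost surely, for all $G\in\mathcal G$,
\[
|\hat\E G-\E_QG|\le\zeta\sd_QG,\qquad\Var_QG\le2\widehat{\Var}\,G+\kappa^2(\xi+2\zeta^2).
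\]
\end{lemma}

\begin{proof}
Put $G_c=G-\E_QG$, so that $|G_c|\le\kappa$. Let the vector $\psi$ list an $L^2_Q$-orthonormal basis of the span of the functions $G_c$. Then $G_c=a\cdot\psi$ with $|a|=\sd_QG$, and $\E_Q|\psi|^2\le D$. The first inequality holds with $\zeta=|\hat\E\psi|$. It implies $\hat\E G_c^2\le\widehat{\Var}\,G+\kappa^2\zeta^2$. It remains to find $\xi$ such that
\begin{equation}\label{eq:xi}
\Var_QG\le2\hat\E G_c^2+\kappa^2\xi .
\end{equation}
The value $\xi=1$ always satisfies \eqref{eq:xi}, and we use it if $M<14\log M$.

Otherwise put $L=M/(7\log M)-1\ge M/(14\log M)$ and $E=\{|\psi|^2\le L\}$. By Markov's inequality, $Q(E^c)\le D/L$. The random matrix $\psi\psi^\top1_E+\E_Q[\psi\psi^\top1_{E^c}]$ has identity mean and norm at most $L+1$. By \eqref{eq:chernoff}, with probability at least $1-D/M$,
\[
\tfrac12\Var_QG\le\hat\E[G_c^21_E]+\E_Q[G_c^21_{E^c}]\le\hat\E G_c^2+\kappa^2D/L\qquad\text{for all }G\in\mathcal G .
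\]
Take $\xi=2D/L$ on this event and $\xi=1$ elsewhere.
\end{proof}

\section{Lifted Regress Later Monte Carlo}\label{s:main}

We give two schemes. The first fits the equation at training points, as value iteration does. The second works with whole simulated paths, as performance iteration does. Neither passes an estimate backwards from one date to the next.

\subsection{Value scheme}

The value function is the smallest $v$ with $R[v]\le0$. An inequality that holds at the training points says little about states that the training measure rarely produces. An equality between functions of $\cF$, by contrast, extends to all of $\cZ$ through \eqref{eq:Lambda}. Algorithm \ref{alg:value} therefore fits the equality $R_\theta=0$. The semidefinite constraint then supplies $R[v_\alpha]\le R_\theta$ at every state.

\begin{algorithm}[ht]
\caption{Lifted Regress Later: value scheme}\label{alg:value}
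\textbf{input:} $M$, $\mu$, $\Lambda$, $\rho$, $\{\phi_k\}_{k=1}^K$
\begin{algorithmic}[1]
\State Draw independent points $z_1,\dots,z_M$ from $\mu$.
\State Set $\cN(\theta)=\sqrt2\,\Lambda\,\big(\frac1M\sum_mR_\theta(z_m)^2\big)^{1/2}$.
\State Minimise $v_\alpha(0,x_0)+2\cN(\theta)$ over $\theta=(\alpha,S)\in\Theta$.
\end{algorithmic}
\textbf{output:} the minimum $\hat V$ and a minimiser $\hat\theta$
\end{algorithm}

\begin{theorem}\label{th:value}
Let Assumption \ref{a:reg} hold.
\begin{itemize}
\item[(a)] If line 3 of Algorithm \ref{alg:value} is run with any $\eta$-certificate, then
\[
-2\eta\le\hat V-V_0\le6\eta,\qquad e(\hat\theta)\le8\eta .
\]
\item[(b)] Let $\Lambda$ be an extrapolation constant for $\mu$, $\delta\in(0,1)$ and $M\ge7\Lambda^2\log(D/\delta)$. With probability at least $1-\delta$, the function in line 2 is an $\eta$-certificate with $\eta=\frac52\Lambda\epsilon_K$, and therefore
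\[
|\hat V-V_0|\le15\Lambda\epsilon_K,\qquad e(\hat\theta)\le20\Lambda\epsilon_K .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The algorithm does not need to know $\epsilon_K$. The event in (b) does not depend on $f$, $g$ or the starting point, so one sample serves for all of them.
\end{remark}

\begin{remark}\label{r:cost}
Line 3 is a semidefinite programme with one matrix variable of order $K+1$. The ellipsoid method \citep{GLS} solves it in a number of operations polynomial in $K$, $M$ and the logarithm of the ratio between the range of the objective and the tolerance. A tolerance $\eta$ changes the constants $6$ and $8$ in (a) to $7$ and $9$.
\end{remark}

\subsection{Forward evaluation}

By \eqref{eq:mean}, $e(\theta)$ controls the error of the feedback along the optimal process. Its performance depends on the error along the process that it generates itself. The next theorem passes from one to the other without Gr\"onwall's inequality, and its second part covers degenerate noise.

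\begin{theorem}\label{th:forward}
Let Assumption \ref{a:reg} hold.
\begin{itemize}
\item[(a)] Under Assumption \ref{a:noise}, every $\theta\in\Theta$ satisfies
\[
V_0-J(u_\theta)\le\big(1+U\sqrt{2\gamma T}\big)^2e(\theta).
\]
\item[(b)] Let $y_1,\dots,y_K\in\cZ$ be such that the matrix $(\phi_k(y_i))$ is invertible, and let $\Lambda_1$ satisfy $\|\cB v_\alpha\|_\infty\le\Lambda_1\max_i|v_\alpha(y_i)|$ for all $\alpha\in\R^K$. Given an $\eta$-certificate, run line 3 of Algorithm \ref{alg:value} with each $y_i$ in place of $(0,x_0)$. Let $\tilde v$ be the combination of basis functions that interpolates the $K$ minima. Then
\[
V_0-J(\cB\tilde v)\le8\eta+18\,T\Lambda_1^2\eta^2 .
\]
\end{itemize}
\end{theorem}

\subsection{Performance scheme}

Along a path controlled by $\cB v_\alpha$, the functional $Y_{\bar\alpha}$ is the realised reward minus the control variate $\int\nabla v_\alpha^\top\sigma\,dW$. If $v_\alpha=V$, it equals $V_0$ on every path. This suggests fitting $\theta$ by the variance of $Y_\theta$, which is a lifted form of the loss of \citet{NR}. After lifting the variance is convex, but a small variance no longer identifies $V$. We therefore add the mean, as in the sample variance penalisation of \citet{MP}. The original training points are kept, but only to define the convex set
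\[
\Theta_\gamma=\big\{\theta\in\Theta:\ \cN(\theta)\le1/(160\gamma)\big\}.
\]

\begin{algorithm}[ht]
\caption{Lifted Regress Later: performance scheme}\label{alg:perf}
\textbf{input:} $M$, $\gamma$, $U$, a certificate $\cN$, any initial control $u^0$
\begin{algorithmic}[1]
\For{$j=1,2,\dots$}
\State Simulate $M$ new independent paths of \eqref{eq:dyn} under $u^{j-1}$.
\State Let $\theta_j$ minimise $\hat\E Y_\theta+20\gamma\,\widehat{\Var}\,Y_\theta$ over $\theta\in\Theta_\gamma$.
\State Set $u^j=u_{\theta_j}$.
\EndFor
\end{algorithmic}
\textbf{output:} the feedbacks $u^j$
\end{algorithm}

We assume that paths and their time integrals are computed exactly, and that minimisers are chosen measurably. Define the approximation error along the optimal process by
\[
\epsilon_*=\min\Big\{\gamma\,\E^*\int_0^T\big|\sigma^\top\nabla(v_\alpha-V)\big|^2dt:\ \bar\alpha\in\Theta_\gamma\Big\}.
\]

\begin{theorem}\label{th:performance}
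Let Assumptions \ref{a:reg} and \ref{a:noise} hold, let $M\ge3$, and let $\cN$ be a fixed $\eta$-certificate with $\eta\le1/(160\gamma)$. For every initial control and every $j\ge1$,
\[
\E\,e(\theta_j)\le\frac{2^{1-j}}{\gamma}+102\,\epsilon_*+\frac{2D\log M}{\gamma M}.
\]
The expected loss $V_0-\E J(u^j)$ is at most $(1+U\sqrt{2\gamma T})^2$ times the right-hand side.
\end{theorem}

\subsection{Value vs.\ performance scheme}

The value scheme simulates nothing and has no threshold, but it pays for the worst residual anywhere in $\cZ$, multiplied by $\Lambda$. With the same certificate, the performance scheme requires $400\gamma\Lambda\epsilon_K\le1$. Once this holds, $\Lambda$ affects the bound only through the set of competitors $\Theta_\gamma$. The remaining approximation error is quadratic, involves only first derivatives, and is averaged along the optimal process.

\citet[Section 3.5]{BP} describe a trade-off between a wide training measure, which explores, and a narrow one, which is accurate. Theorem \ref{th:performance} separates these roles. The wide measure has to deliver only a fixed accuracy of order $1/\gamma$, and the simulated laws deliver the rest.

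\subsection{Training measure and choice of basis functions}

\subsubsection{Choice of training measure}

Theorem \ref{th:value} reduces the choice of $\mu$ to minimising $\Lambda$. This is an optimal design problem for the space $\cF$, not for the basis itself.

\begin{corollary}\label{c:design}
Let Assumption \ref{a:reg} hold. There is a finitely supported training measure, depending only on the dynamics, the horizon and the basis, with extrapolation constant $K+1$. With this measure and $M\ge7(K+1)^2\log(D/\delta)$, Algorithm \ref{alg:value} satisfies
\[
|\hat V-V_0|\le15(K+1)\epsilon_K
\]
with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
By \citet{KW}, a compact set $E$ that spans $\R^n$ carries a finitely supported probability measure $\pi$ with $\max_{y\in E}y^\top\big(\int aa^\top\pi(da)\big)^{-1}y=n$. Let $h_1,\dots,h_n$ be a basis of $\cF$, and let $E$ be the closure of the range of $(h_1,\dots,h_n)$. Move the atoms of $\pi$ into this range by so little that the maximum stays below $n+1$, and let $\mu$ put the same weights on their preimages. By the Cauchy--Schwarz inequality, \eqref{eq:Lambda} holds with $\Lambda^2=n+1\le D\le(K+1)^2$.
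\end{proof}

We do not claim that this measure is easy to compute for every basis. It uses no evaluation of the rewards and is computed only once.

In linear problems, optimal design amplifies a uniform approximation error by $\sqrt K$, and this cannot be substantially improved \citep{DKWY,LSW}. Here the sharp order is $K$, up to a logarithm.

\begin{theorem}\label{th:lower}
Let $M\ge1$ and $K-1\ge128\log(20M)$. There are dynamics, a horizon, $K$ basis functions, a number $\epsilon>0$ and a family of rewards $(f,g)$, each satisfying Assumptions \ref{a:reg} and \ref{a:noise} and $\epsilon_K\le\epsilon$ with $\rho=2$, for which the following holds. Let a randomised algorithm evaluate $f$, $g$ and their derivatives at no more than $M$ adaptively chosen points of $\cZ$. Then for some member of the family its estimate $\hat V$ satisfies, with probability at least $2/5$,
\[
|\hat V-V_0|\ge\frac{K-1}{48\log(20M)}\,\epsilon .
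\]
\end{theorem}

The algorithm in this theorem knows the dynamics and the basis and has unlimited computing power. Thus, among methods with polynomially many evaluations, the fixed measure of Corollary \ref{c:design} is optimal in the worst case up to a factor of order $\log K$.

\subsubsection{Choice of basis functions}

The factor $K$ disappears if the expansion of $V$ in a Fourier basis converges absolutely. Let $\cD=\R^d$ and $\tau_j(t)=\cos\big(j\arccos(2t/T-1)\big)$. Call a non-zero function of the form $\tau_j(t)\cos(k\cdot x)$ or $\tau_j(t)\sin(k\cdot x)$ a \emph{mode}, where $j\ge0$ and one vector is kept from each pair $\pm k\in\mathbb Z^d$. Let $\phi_1,\phi_2,\dots$ be a given sequence of distinct modes whose indices satisfy $j_i+|k_i|\le i$, and put $m_i=1+j_i^2+|k_i|^2$.

\begin{theorem}\label{th:fourier}
Fix $s>0$, let $T,\Gamma\ge1$, and let Assumption \ref{a:reg} hold. Suppose that $B$ and $\sigma$ are constant matrices of operator norm at most one, and that $b$ is a known combination of $n_b$ modes whose vector coefficients have Euclidean norms summing to at most $\Gamma$. Suppose that $V=\sum_ia_i\phi_i$ with
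\begin{equation}\label{eq:tail}
\sum_{i>K}m_i|a_i|\le\Gamma(K+1)^{-s}\qquad\text{for all }K\ge0 .
\end{equation}
Then $V_0$ can be computed to accuracy $\varepsilon\in(0,1)$, with probability at least $1-\delta$, using a number of function evaluations and arithmetic operations that is polynomial in $d$, $q$, $n_b$, $T$, $\Gamma$, $1/\varepsilon$ and $1/\delta$. Under Assumption \ref{a:noise}, the same holds for a feedback with loss at most $\varepsilon$, at a cost that is also polynomial in $\gamma$.
\end{theorem}

The degree of the polynomial depends only on $s$, which may be arbitrarily small. Condition \eqref{eq:tail} is a hypothesis on the solution, and we do not derive it from the data. It allows $\Gamma$ to grow polynomially with $d$, as for a sum of interactions between a few coordinates at a time. The relative entropy between the optimal and the uncontrolled law may then grow polynomially too.

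\section{Proofs}\label{s:proofs}

\subsection{Value scheme}

\begin{proof}[Proof of Theorem \ref{th:value}]
(a) By \eqref{eq:mean} and Definition \ref{d:cert}(i), every $\theta\in\Theta$ satisfies
\[
V_0+e(\theta)=v_\alpha(0,x_0)+\E^*I(R_\theta)\le v_\alpha(0,x_0)+2\cN(\theta)+2\eta .
\]
Let $v^\circ=v_\alpha$ for an $\alpha$ as in Definition \ref{d:cert}(ii). Apply the last display to $\hat\theta$, and then compare $\hat\theta$ with $\bar\alpha$. This gives
\begin{equation}\label{eq:sandwich}
V_0+e(\hat\theta)-2\eta\le\hat V\le v^\circ(0,x_0)+2\eta .
\end{equation}
We have $\|R[v^\circ]\|_\infty\le2\eta$, so Lemma \ref{l:verif} gives
\begin{equation}\label{eq:vcirc}
|v^\circ(0,x_0)-V_0|\le4\eta .
\end{equation}
Both claims follow, since $e(\hat\theta)\ge0$.

(b) We use the stability argument for least squares of \citet{CDL}. Let $\psi$ list an $L^2_\mu$-orthonormal basis of $\cF$. By \eqref{eq:Lambda}, $|\psi(z)|\le\Lambda$ on $\cZ$. Write $\|h\|_M^2=\frac1M\sum_mh(z_m)^2$, and apply \eqref{eq:chernoff} to the matrices $\psi(z_m)\psi(z_m)^\top$. With probability at least $1-\delta$,
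\[
\|h\|_\infty\le\Lambda\|h\|_{L^2_\mu}\le\sqrt2\,\Lambda\|h\|_M\qquad\text{for all }h\in\cF .
\]
Let $\alpha$ attain $\epsilon_K$. Then $\cN(\bar\alpha)\le\sqrt2\Lambda\epsilon_K$. For every $\theta\in\Theta$ the difference $R_\theta-R_{\bar\alpha}$ belongs to $\cF$, so
\[
\|R_\theta\|_\infty\le\epsilon_K+\sqrt2\,\Lambda\big(\|R_\theta\|_M+\epsilon_K\big)\le\cN(\theta)+\tfrac52\Lambda\epsilon_K .\qedhere
\]
\end{proof}

\subsection{Forward evaluation}

\begin{proof}[Proof of Theorem \ref{th:forward}]
(a) The path functional $Z=\frac12\int_0^T|u_\theta-u^*|^2dt$ satisfies $0\le Z\le2TU^2$ and $\E^*Z\le e(\theta)$. Lemma \ref{l:verif} with $v=V$ shows that $V_0-J(u_\theta)=\E^{u_\theta}Z$. Apply Lemma \ref{l:hell} to $F=\sqrt Z$ and use Lemma \ref{l:girs}:
\[
\big(\E^{u_\theta}Z\big)^{1/2}\le\sqrt{e(\theta)}+\sqrt{2TU^2}\sqrt{\gamma e(\theta)} .
\]

(b) For a process started at $y=(t,x)$, let the integral in $I$ run from $t$ to $T$. The bound $|I(h)|\le2\|h\|_\infty$ remains true, so \eqref{eq:sandwich} and \eqref{eq:vcirc} hold at every starting point with the same $v^\circ$. They give $|\tilde v(y_i)-v^\circ(y_i)|\le6\eta$, and hence $\|\cB\tilde v-\cB v^\circ\|_\infty\le6\Lambda_1\eta$. Lemma \ref{l:verif} with $v=v^\circ$ and \eqref{eq:vcirc} yield
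\[
J(\cB\tilde v)\ge v^\circ(0,x_0)-4\eta-18T\Lambda_1^2\eta^2\ge V_0-8\eta-18T\Lambda_1^2\eta^2 .\qedhere
\]
\end{proof}

\subsection{Performance scheme}

\begin{proof}[Proof of Theorem \ref{th:performance}]
By Definition \ref{d:cert}(ii), the compact set in the definition of $\epsilon_*$ is not empty. Put $G_\theta=\gamma(Y_\theta-V_0)$ for $\theta\in\Theta_\gamma$. Since $\|R_\theta\|_\infty\le1/(80\gamma)$, each $G_\theta$ takes values in an interval of length $\kappa=1/20$. Modulo constants, these functionals lie in the span of $I(R_0)$ and $I(\cF)$, which has dimension at most $D$.

Condition on the rounds before $j$. Write $P=P^*$, $Q=P^{u^{j-1}}$ and $H=H(P,Q)$. The parameter $\theta_j$ minimises
\[
\Phi(\theta)=\hat\E G_\theta+20\widehat{\Var}\,G_\theta ,
\]
and $\E_PG_\theta=\gamma e(\theta)$ by \eqref{eq:mean}.

\emph{Step 1: the objective bounds the error.} Use Lemma \ref{l:hell}, with $P$ and $Q$ exchanged, and then Lemma \ref{l:sample}. For all $\theta\in\Theta_\gamma$,
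\begin{align}
\gamma e(\theta)&\le\hat\E G_\theta+(2H+\zeta)\sd_QG_\theta+\kappa H^2\notag\\
&\le\hat\E G_\theta+10\Var_QG_\theta+\big(\tfrac18+\kappa\big)H^2+\tfrac18\zeta^2\notag\\
&\le\Phi(\theta)+\big(\tfrac18+\kappa\big)H^2+r,\label{eq:step1}
\end{align}
where $r=(7\zeta^2+\xi)/40$. Note that $\E r\le D\log M/M$.

\emph{Step 2: moments of the competitor.} Let $\alpha$ attain $\epsilon_*$, and put $w=v_\alpha-V$ and $G=G_{\bar\alpha}$. By \eqref{eq:path}, along the optimal process $G=A-\cM$, where
\[
A=\frac\gamma2\int_0^T|\cB w|^2dt,\qquad\cM=\gamma\int_0^T\nabla w^\top\sigma\,dW_t .
\]
It\^o's isometry gives $\E^*\cM^2=\gamma\epsilon_*$. Since $|\cB w|^2\le\gamma|\sigma^\top\nabla w|^2$, we have $\E_PG=\E^*A\le\gamma\epsilon_*/2$. Using $A\ge0$ and $|G-\E_PG|\le\kappa$,
\[
\Var_PG=\E^*\big[(G-\E_PG)(A-\cM)\big]\le\tfrac12\kappa\gamma\epsilon_*+\tfrac12\Var_PG+\tfrac12\gamma\epsilon_* .
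\]
Thus $\Var_PG\le(1+\kappa)\gamma\epsilon_*$.

\emph{Step 3: the objective at the competitor.} The vector $\alpha$ does not depend on the simulated paths, so $\E\Phi(\bar\alpha)\le\E_QG+20\Var_QG$. By Lemma \ref{l:hell},
\[
\E_QG\le\E_PG+8\Var_PG+\big(\tfrac18+\kappa\big)H^2,\qquad\Var_QG\le2\Var_PG+2\kappa^2H^2 .
\]
Since $\frac12+48(1+\kappa)\le51$, Step 2 gives
\begin{equation}\label{eq:step3}
\E\Phi(\bar\alpha)\le51\gamma\epsilon_*+\big(\tfrac18+\kappa+40\kappa^2\big)H^2 .
\end{equation}

\emph{Step 4: contraction.} Combine \eqref{eq:step1}, the inequality $\Phi(\theta_j)\le\Phi(\bar\alpha)$ and \eqref{eq:step3}. As $\frac14+2\kappa+40\kappa^2<\frac12$, we obtain, conditionally on the earlier rounds,
\[
\gamma\,\E e(\theta_j)\le\tfrac12H^2+51\gamma\epsilon_*+\frac{D\log M}{M}.
\]
For $j=1$ we have $H^2\le2$. For $j\ge2$ we have $H^2\le\gamma e(\theta_{j-1})$ by Lemma \ref{l:girs}. Taking expectations and summing the geometric series proves the first claim. The second follows from Theorem \ref{th:forward}(a).
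\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{th:lower}]
As in \citet{DKWY}, we hide a direction that is almost orthogonal to every query. The order $K$ arises because the running reward depends on this direction only through a square.

Put $d=K-1$, $s_0=\big(2\log(20M)/d\big)^{1/2}\le1/8$, $T=1/s_0$ and $\epsilon=3s_0$. Let $\cD$ be the unit sphere of $\R^d$ and $x_0$ any point of it. Near the sphere set
\[
B(x)=\mathrm{Id}-\frac{xx^\top}{|x|^2},\qquad\sigma=\frac1dB,\qquad b(x)=-\frac{d-1}{2d^2}\,\frac{x}{|x|^2}.
\]
The basis functions are $x_1,\dots,x_d$ and $(T-t)/2$. All functions are cut off smoothly away from the sphere. It\^o's formula gives $d|X_t|^2=0$, so the sphere is invariant. On the sphere, $\cB$ is the tangential gradient and $\cL=\partial_t+\frac1{2d^2}\Delta_{\cD}$, where $\Delta_{\cD}$ is the Laplace--Beltrami operator.

For smooth $f$ and $g$, the substitution $\Xi=\exp(d^2V)$ turns \eqref{eq:hjb} into $\cL\Xi+d^2f\Xi=0$ with $\Xi(T,\cdot)=\exp(d^2g)$. This linear parabolic equation on a compact manifold has a smooth positive solution. Hence Assumptions \ref{a:reg} and \ref{a:noise} hold, with $\gamma=d^2$.

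The family contains the null problem $f=g=0$, for which $V_0=0$ and $\epsilon_K=0$. It also contains one problem for each unit vector $\omega$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi(s)=0$ for $|s|\le s_0$ and $\chi(s)=1$ for $|s|\ge2s_0$. With $s=\omega\cdot x$, set
\[
f_\omega=\tfrac12s^2\chi(s),\qquad g_\omega=s\chi(s).
\]
The function $v=s+(T-t)/2$ has coefficients $(\omega,1)$. It satisfies $|\cB v|^2=1-s^2$ and $\cL v=-\frac12-\frac{d-1}{2d^2}s$. For $t<T$,
\[
|R[v]|=T\Big|\tfrac12s^2(\chi(s)-1)-\frac{d-1}{2d^2}s\Big|\le T\Big(2s_0^2+\frac1{2d}\Big)\le3s_0 .
\]
For $t=T$, $|R[v]|=|s(\chi(s)-1)|\le2s_0$. Thus $\epsilon_K\le\epsilon$. By Lemma \ref{l:verif} and $T\ge8$,
\[
V_0\ge T/2-1-6s_0\ge T/4 .
\]

Run the algorithm on the null problem, and draw $\omega$ uniformly and independently of this run. For each unit vector $x$, $\mathbb P(|\omega\cdot x|\ge s_0)\le2e^{-ds_0^2/2}=1/(10M)$ \citep[Lemma 2.2]{Ball}. With probability at least $9/10$, the functions $f_\omega$ and $g_\omega$ therefore vanish near every queried point. In that case the run on problem $\omega$ with the same random seed gives the same output.

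If the output on the null problem is at least $T/8$ with probability at least $2/5$, then the error there is at least $T/8$ with that probability. Otherwise, for some $\omega$, the output on problem $\omega$ is below $T/8$ with probability at least $3/5-1/10$, and the error then exceeds $T/8$. Finally,
\[
\frac T8=\frac{\epsilon}{24s_0^2}=\frac{d\,\epsilon}{48\log(20M)} .\qedhere
\]
\end{proof}

\subsection{Fourier bases}

\begin{proof}[Proof of Theorem \ref{th:fourier}]
We construct a certificate. Let $\Psi$ consist of the modes multiplied by $1_{\{t<T\}}$, and the modes with $j=0$ multiplied by $1_{\{t=T\}}$. Under $\mu$, let $x$ be uniform on $[0,2\pi)^d$. Independently, let $t$ equal $T$ with probability $1/2$ and otherwise follow the arcsine law on $[0,T]$. The elements $\psi\in\Psi$ are orthogonal in $L^2_\mu$, with $|\psi|\le1$ and $\|\psi\|^2_{L^2_\mu}\ge1/8$. For $h=\sum_\psi c_\psi(h)\psi$ put $\|h\|_{\cA}=\sum_\psi|c_\psi(h)|$, so that $\|h\|_\infty\le\|h\|_{\cA}$.

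We need two elementary facts. A product of two modes is a combination of at most four modes, with absolute coefficients summing to at most one. The derivative $\tau_j'$ is a combination of $\tau_0,\dots,\tau_{j-1}$ with non-negative coefficients summing to $2j^2/T$. Since $|k_i|\le m_i/2$, it follows that on $\{t<T\}$
\[
\|T\cL\phi_i\|_{\cA}\le2j_i^2+T\Gamma|k_i|+\tfrac12T|k_i|^2\le3T\Gamma m_i,\qquad\|\cB\phi_i\cdot\cB\phi_l\|_{\cA}\le\tfrac14m_im_l .
\]

Take the basis $\phi_1,\dots,\phi_K$, the radius $\rho=\Gamma$ and the vector $\alpha=(a_1,\dots,a_K)$. By \eqref{eq:tail}, $|\alpha|\le\rho$ and the series for $V$ can be differentiated term by term. With $w=v_\alpha-V$, the residual $R_{\bar\alpha}$ equals $T\cL w+\frac T2\cB w\cdot\cB(v_\alpha+V)$ for $t<T$, and $-w$ for $t=T$. Hence
\begin{equation}\label{eq:wiener}
\|R_{\bar\alpha}\|_{\cA}\le\big(3T\Gamma+\tfrac14T\Gamma+1\big)\sum_{i>K}m_i|a_i|\le5T\Gamma^2(K+1)^{-s}.
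\end{equation}
The same calculation with $K=0$ gives $\|R_0\|_{\cA}\le5T\Gamma^2$.

By the two facts above, $\cF$ lies in the span of an explicit set $\Psi_K\subset\Psi$ with at most $7K^2+4Kn_b$ elements. For $\psi\in\Psi_K$, let $\hat c_\psi$ be the mean of $R_0\psi/\|\psi\|^2_{L^2_\mu}$ over $M$ independent points from $\mu$. This uses only evaluations of $f$ and $g$. The total error $r=\sum_{\psi\in\Psi_K}|\hat c_\psi-c_\psi(R_0)|$ satisfies
\[
\E r\le|\Psi_K|\sqrt{8/M}\,\|R_0\|_\infty\le15T\Gamma^2|\Psi_K|/\sqrt M .
\]
Define
\[
\cN(\theta)=\sum_{\psi\in\Psi_K}\big|\hat c_\psi+c_\psi(R_\theta-R_0)\big| .
\]
The coefficients of $R_\theta$ outside $\Psi_K$ do not depend on $\theta$, so they are those of $R_{\bar\alpha}$. Therefore
\[
\|R_\theta\|_\infty\le\cN(\theta)+r+\|R_{\bar\alpha}\|_{\cA},\qquad\cN(\bar\alpha)\le r+\|R_{\bar\alpha}\|_{\cA}.
\]
By \eqref{eq:wiener} and Markov's inequality, with probability at least $1-\delta$ the function $\cN$ is an $\eta$-certificate with
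\[
\eta=5T\Gamma^2\Big((K+1)^{-s}+\frac{3|\Psi_K|}{\delta\sqrt M}\Big).
\]
Choose $K$ and then $M$, both of polynomial size, so that $7\eta\le\varepsilon$. The function $\cN$ and a subgradient can be evaluated in polynomial time, and the range of the objective on $\Theta$ is polynomially bounded. Theorem \ref{th:value}(a) and Remark \ref{r:cost} give the first claim.

For the second, note that $|u^*|\le\Gamma$, so we may take $U=\Gamma$. Require instead $9\eta(1+\Gamma\sqrt{2\gamma T})^2\le\varepsilon$, and apply Theorem \ref{th:forward}(a).
\end{proof}

\section{An example}\label{s:example}

An accurate basis and a uniform training measure do not make the backward recursion stable, even in one dimension. Let $dX_t=u_t\,dt+dW_t$ on $\R$ and, for $\beta\in(0,1)$,
\[
f(x)=-1-2\cos2x+\cos4x,\qquad g(x)=-\cos2x+\beta\sin x .
\]
Assumption \ref{a:reg} holds, because $e^V$ solves a linear parabolic equation with smooth periodic data. For $\beta=0$ the value function is $-\cos2x$, so in general $|V+\cos2x|\le\beta$. Take the basis $1,\cos x,\sin x,\cos2x,\sin2x$ and $\rho=1$. Then $\epsilon_K\le\beta$ for every horizon.

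Let $\Pi$ be the projection on this basis for the uniform measure on $[0,2\pi)$. The continuous-time counterpart of Regress Later value iteration, with exact projections, is
\begin{equation}\label{eq:galerkin}
-\partial_tv=\Pi\big(f+\tfrac12v_{xx}+\tfrac12v_x^2\big),\qquad v(T,\cdot)=g .
\end{equation}

\begin{proposition}
For some horizon $T\le\frac83\log(1/\beta)$, the solution of \eqref{eq:galerkin} satisfies $\|v(0,\cdot)-V(0,\cdot)\|_{L^2}\ge1/\sqrt2-\beta$, where the norm is taken under the uniform probability measure.
\end{proposition}

\begin{proof}
The solution has the form $v=m+a\sin x-c\cos2x$. Indeed, for such $v$,
\[
\tfrac12v_x^2=\tfrac14a^2(1+\cos2x)+ac(\sin x+\sin3x)+c^2(1-\cos4x).
\]
In the reversed time $T-t$, equation \eqref{eq:galerkin} gives
\[
\dot a=a\big(c-\tfrac12\big),\qquad\dot c=2(1-c)-\tfrac14a^2,\qquad a(0)=\beta,\quad c(0)=1 .
\]
As long as $a\le1$ we have $7/8\le c\le1$, and hence $\dot a\ge3a/8$. So $a$ reaches one by time $\frac83\log(1/\beta)$. Take this hitting time as $T$. Then $\|v(0,\cdot)+\cos2x\|_{L^2}\ge1/\sqrt2$.
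\end{proof}

Value iteration thus amplifies the error by a factor exponential in the horizon. For Algorithm \ref{alg:value}, let $x$ be uniform under $\mu$, and give mass $1/2$ to each of $\{t<T\}$ and $\{t=T\}$. On each part, the elements of $\cF$ are trigonometric polynomials in $x$ of degree at most four, so $\Lambda^2=18$ is admissible. By Theorem \ref{th:value}, with $M\ge126\log(21/\delta)$ the error is at most $64\beta$ with probability at least $1-\delta$, whatever the horizon and the starting point.

\section{Conclusions}\label{s:conclusions}

For smooth control-affine problems with quadratic control cost, the exponential growth of errors can be avoided without any density assumption. What the training measure has to resolve is the finite-dimensional space of lifted residuals. An optimal design for this space amplifies the approximation error by a factor of order $K$, and no method with polynomially many evaluations improves this in the worst case by more than a logarithm. When the control acts along the noise and the global error is below the threshold of Theorem \ref{th:performance}, retraining on the controlled process removes the amplification.

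Three questions remain open. Our lifting does not cover active control constraints or a controlled diffusion coefficient. We have not analysed the time discretisation of the paths in Algorithm \ref{alg:perf}. We also do not know whether the threshold in Theorem \ref{th:performance} has the best dependence on $K$.

\end{document}
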